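\documentclass[10pt,twoside]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\cH{{\mathcal H}}
\def\cO{{\mathcal O}}
\def\cQ{{\mathcal Q}}
\def\cR{{\mathcal R}}
\def\pd{{\bf PD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On Sharp Convergence Rates for Irregular Sampling in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel regression with an $\alpha$-H\"older continuous kernel is known to converge uniformly at rate $\alpha/2$ in the fill distance.
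Under the same assumptions, we show that the normalised errors are square summable over dyadic scales, and that this is best possible.
For radial kernels on $\R^d$ we raise the rate itself.
We determine the sharp $L_p$ rates for all $1\le p\le\infty$ and arbitrary sampling points.
The $L_2$ rate is at least $(\alpha+d-1)/2$, so that continuity of the kernel alone yields the rate $(d-1)/2$.
Up to one logarithm, the $L_2$ rate also holds at almost every point of any compact domain.
\end{abstract}

%------------------------------------------------------------
\section{Introduction}
%------------------------------------------------------------
A basic task of learning theory~\cite{CZ} is to recover a function $f$ on a compact set $\Omega\subset\R^d$, $d\ge2$, from its values at irregularly placed points.
If $f$ belongs to the reproducing kernel Hilbert space (RKHS) of a kernel $K$, the standard method is interpolation with minimal RKHS norm.
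As in~\cite{Iske}, we call this method {\em kernel regression}.

\medskip
Iske~\cite{Iske} studied how little needs to be assumed for its convergence.
He showed that the interpolants $s_n$ on the first $n$ points of a sequence converge in the RKHS norm whenever the fill distances $h_n$ tend to zero, and that
\begin{equation}
\label{eq:old}
  \|f-s_n\|_\infty=\cO(h_n^{\alpha/2})
\end{equation}
if $K$ is $\alpha$-H\"older continuous.
In their analysis of the pivoted Cholesky algorithm, Jeong, Townsend and Wang~\cite{JTW} obtained bounds that amount to the uniform rates $1/2$ for Lipschitz kernels and $1$ for $C^{1,1}$ kernels.
Karvonen and Santin~\cite{KS} treat H\"older kernels on metric spaces. Their rates in the RKHS norm concern greedily selected points and subspaces of targets.
For arbitrary points and targets, the $L_p$ rate $\tau-d(1/2-1/p)_+$ is known when the RKHS embeds into a Sobolev space $H^\tau$ with $\tau>d/2$~\cite{ALT,NWW}; see~\cite{Wenzel} for recent inverse statements.
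H\"older continuity of $K$ does not imply such an embedding, not even for radial kernels (Remark~\ref{rem:sob}).

\medskip
In this work, we improve~\eqref{eq:old} without restricting the points or the targets.

\begin{itemize}
\item[(i)] For every $\alpha$-H\"older continuous kernel, the quotients $\|f-s_n\|_\infty/h_n^{\alpha/2}$ are square summable over the dyadic scales of $h_n$. This is best possible on every domain and for every point sequence (Theorem~\ref{thm:uni}).

\item[(ii)] Let $K$ also be radial and positive semidefinite on $\R^m$, $m\in\{d,d+1,d+2\}$, and let $\Omega$ satisfy a cone condition. Then
$\|f-s_n\|_{L_p(\Omega)}=o(h_n^{\alpha/2+\gamma(p)})$, where
\begin{equation}
\label{eq:gamma}
  \gamma(p):=\min\left\{\frac dp,\ \frac{m-1}4+\frac{d-1}{2p},\ \frac{m+d-2}4\right\}
\end{equation}
(Theorem~\ref{thm:Lp} and Corollary~\ref{cor:Lp}). The result extends to kernels of any order $\alpha\ge0$. Note that $\gamma(2)\ge(d-1)/2$.

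\item[(iii)] For these radial kernels and any compact $\Omega$, we have
$$
  |f(x)-s_n(x)|=o\big(h_n^{\alpha/2+\gamma(2)}\log(1/h_n)\big)
$$
for almost every $x\in\Omega$ (Theorem~\ref{thm:ae}).

\item[(iv)] All these exponents are sharp, and the gain $\gamma(p)$ disappears if $K$ is only translation invariant (Theorem~\ref{thm:sharp} and Remark~\ref{rem:nonradial}). For translation invariant kernels, H\"older continuity is also necessary for an algebraic worst case rate in the maximum norm (Proposition~\ref{pro:inverse}).
\end{itemize}

For $m=d+2$ and $\alpha>0$, the exponents in~(ii) are those of the Sobolev theory with $\tau=(d+\alpha)/2$, and we claim no novelty for them.
To our knowledge, the remaining statements are new.
This includes~(iii) for standard kernels: for $K(x,y)=e^{-|x-y|}$, it replaces the exponent $1/2$ in~\eqref{eq:old} by $(d+1)/2$ almost everywhere, up to the logarithm.

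\medskip
Our main tool is the Stein--Tomas restriction theorem~\cite{Stein,Tomas}.
The numbers $(m-1)/2-\gamma(p)$, $p\ge2$, are familiar from the eigenfunction estimates of Sogge~\cite{Sogge} and of Burq, G\'erard and Tzvetkov~\cite{BGT}, and one of our extremal functions is Knapp's example.

\medskip
The paper is organised as follows.
We collect facts on kernel regression (in Section~\ref{sec:features}), fix the problem (in Section~\ref{sec:problem}) and state our assumptions (in Section~\ref{sec:assumptions}).
Then we prove the convergence rates and their sharpness (in Section~\ref{sec:convergence}).

%------------------------------------------------------------
\section{Three Features of Kernel Regression}
\label{sec:features}
%------------------------------------------------------------
Throughout, $\Omega\subset\R^d$ is compact and infinite, $d\ge2$, and $|\cdot|$ is the Euclidean norm with closed balls $B(x,r)$.
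We write $K\in\pd(\Omega)$ if $K:\Omega\times\Omega\to\R$ is continuous and symmetric, and if its matrices on pairwise distinct points are positive definite.
Its RKHS is $\cH_{K,\Omega}$, with inner product $(\cdot,\cdot)_K$, and we let $K_x:=K(x,\cdot)$.
The following facts are standard~\cite{Aronszajn,Wendland}.

\bigskip
{\bf Feature~1:}
Every $f\in\cH_{K,\Omega}$ satisfies $f(x)=(f,K_x)_K$. Consequently, $\|f\|_\infty\le\|K\|_\infty^{1/2}\|f\|_K$ and
\begin{equation}
\label{eq:incr}
  |f(x)-f(y)|^2\le\big(K(x,x)-2K(x,y)+K(y,y)\big)\,\|f\|_K^2 .
\end{equation}

\bigskip
{\bf Feature~2:}
For finite $X\subset\Omega$, let $s_{f,X}\in{\rm span}\{K_x:x\in X\}$ interpolate $f$ on $X$.
Then $f\mapsto f-s_{f,X}$ is the orthogonal projection onto the subspace of functions vanishing on $X$.

\bigskip
{\bf Feature~3:}
Suppose that $K$ is {\em translation invariant}, by which we mean
$$
  K(x,y)=\int_{\R^d}e^{i(x-y)\cdot\xi}\,d\mu(\xi)
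$$
for a finite, even, positive {\em spectral measure} $\mu$.
The map $K_y\mapsto e^{-iy\cdot\xi}$ extends to a real-linear isometry $f\mapsto g_f$ from $\cH_{K,\Omega}$ into $L_2(\mu)$, and
\begin{equation}
\label{eq:ext}
  \tilde f(x):=\int e^{ix\cdot\xi}g_f(\xi)\,d\mu(\xi)\qquad\mbox{ for } x\in\R^d
\end{equation}
is a real-valued extension of $f$.
Conversely, any real-valued function $\int e^{ix\cdot\xi}g\,d\mu$ with $g\in L_2(\mu)$ restricts to an element of $\cH_{K,\Omega}$ of norm at most $\|g\|_{L_2(\mu)}$.
In particular, if $\mu$ has a density $w>0$ and $b$ is a real Schwartz function with Fourier transform $\hat b(\xi)=\int b(x)e^{-ix\cdot\xi}dx$, then
\begin{equation}
\label{eq:norm}
  \|b\|_K^2\le(2\pi)^{-2d}\int|\hat b(\xi)|^2/w(\xi)\,d\xi .
\end{equation}

%------------------------------------------------------------
\section{Problem Formulation and Notations}
\label{sec:problem}
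%------------------------------------------------------------
The {\em fill distance} of a non-empty finite set $X\subset\Omega$ is $h_X:=\max_{y\in\Omega}{\rm dist}(y,X)$.
We call a sequence $(x_n)_{n\in\N}$ of pairwise distinct points in $\Omega$ {\em admissible} if the sets $X_n=\{x_1,\ldots,x_n\}$ satisfy $h_n:=h_{X_n}\to0$.
We let
$$
  s_n:=s_{f,X_n}\quad\mbox{ and }\quad E_nf:=f-s_n .
$$
The $E_n$ are orthogonal projections with decreasing ranges.
For admissible sequences, $\|E_nf\|_K\to0$ for all $f\in\cH_{K,\Omega}$ by~\cite[Theorem~2]{Iske}.

\medskip
We group the indices by scale. For $j\in\Z$, let $n_j:=\min\{n:h_n\le2^{-j}\}$ and
$$
  I_j:=\{n:2^{-j-1}<h_n\le2^{-j}\}=\{n:n_j\le n<n_{j+1}\}.
$$
The increments $f_j:=s_{n_{j+1}}-s_{n_j}$ are pairwise orthogonal, $f_j$ vanishes on $X_{n_j}$, and $\sum_j\|f_j\|_K^2\le\|f\|_K^2$.
Applying $E_n$ to $E_{n_j}f=\sum_{i\ge j}f_i$, we obtain
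\begin{equation}
\label{eq:tele}
  E_nf=\sum_{i\ge j}E_nf_i\quad\mbox{ for } n\in I_j,\qquad\mbox{ where } E_nf_i\mbox{ vanishes on } X_{n_i}.
\end{equation}
Indeed, $X_{n_j}\subset X_n$, and $E_nf_i=f_i$ for $i>j$.

\medskip
{\bf Problem Formulation:}
Given a norm $\|\cdot\|$, we seek the largest $\beta$ for which the {\em normalised errors}
\begin{equation}
\label{eq:ej}
  e_j(f):=\max_{n\in I_j}\ h_n^{-\beta}\,\|f-s_n\|\qquad(e_j(f):=0\mbox{ if } I_j=\emptyset)
\end{equation}
are bounded for all targets and all admissible sequences, and we ask how they decay for this $\beta$.

\medskip
We write $a\lesssim b$ for $a\le Cb$, where $C$ may depend on $K$, $\Omega$ and fixed parameters, but not on the target, the sampling points, the scale or the frequency.
Sums of $p$-th powers are replaced by maxima if $p=\infty$.

%------------------------------------------------------------
\section{Assumptions}
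\label{sec:assumptions}
%------------------------------------------------------------
\subsection{Assumptions on the Kernel}
For $\alpha\in(0,1]$, we call $K\in\pd(\Omega)$ {\em $\alpha$-H\"older continuous with constant $L$} if
$$
  |K(x,y)-K(x,z)|\le L|y-z|^\alpha\qquad\mbox{ for all } x,y,z\in\Omega .
$$
Since $K$ is bounded, this is the local condition of~\cite{Iske} with constants independent of $x$, which is how that condition is used there.

\begin{definition}
Let $m\ge d$ and $\alpha\ge0$.
A kernel $K\in\pd(\Omega)$ belongs to $\cR(m,\alpha)$ if $K(x,y)=\phi(|x-y|)$, where $\Phi=\phi(|\cdot|)$ is continuous and positive semidefinite on $\R^m$, and if the spectral measure $\mu_m$ of $\Phi$ on $\R^m$ satisfies
\begin{equation}
\label{eq:tail}
  \mu_m(\{\zeta:|\zeta|\ge R\})\lesssim R^{-\alpha}\qquad\mbox{ for all } R>0 .
\end{equation}
\end{definition}

For $\alpha=0$, condition~\eqref{eq:tail} always holds.
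The classes $\cR(m,\alpha)$ decrease in $m$, and from now on we take $m\in\{d,d+1,d+2\}$.

Let $\nu$ be the image of $\mu_m$ under $\zeta\mapsto|\zeta|$, and let $\sigma$ be the projection to $\R^d$ of the uniform probability measure on the unit sphere of $\R^m$.
Since $\mu_m$ is rotation invariant, the spectral measure $\mu$ of $K$ is the image of $\nu\otimes\sigma$ under $(R,\theta)\mapsto R\theta$.
This is Schoenberg's representation~\cite{Schoenberg}.
For $m=d$, the measure $\sigma$ is the normalised surface measure. For $m>d$, it has the density $c\,(1-|\theta|^2)^{(m-d-2)/2}$ on the unit ball.
In all three cases,
\begin{equation}
\label{eq:frost}
  \sigma(B(z,r))\lesssim r^\lambda\quad\mbox{ for } z\in\R^d,\ r\le1,\qquad\mbox{ where }\lambda:=\frac{m+d-2}2=2\gamma(2).
\end{equation}
Note that $d-1\le\lambda\le d$. Moreover, \eqref{eq:tail} gives, for $\kappa>\alpha$ and $h>0$,
\begin{equation}
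\label{eq:moment}
  \int\min\{1,Rh\}^\kappa\,d\nu(R)=\kappa h^\kappa\int_0^{1/h}R^{\kappa-1}\nu([R,\infty))\,dR\lesssim h^\alpha .
\end{equation}
The next lemma, which is of a classical type, shows that~\eqref{eq:tail} is simply a H\"older condition.

\begin{lemma}
\label{lem:holder}
Let $\Phi=\phi(|\cdot|)$ be continuous and positive semidefinite on $\R^m$.
\begin{itemize}
\item[(a)] If $|\Phi(x)-q(x)|\lesssim|x|^\alpha$ near the origin for some polynomial $q$, then~\eqref{eq:tail} holds.
This is the case if $\Omega$ has positive measure and $\phi(|x-y|)$ is $\alpha$-H\"older continuous on $\Omega$.
\item[(b)] If~\eqref{eq:tail} holds with $\alpha\in(0,1]$, then $\phi$ is $\alpha$-H\"older continuous.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $l\in\N$ with $2l>\deg q$. For small $x$ we have
$$
  \int(2-2\cos(x\cdot\zeta))^l\,d\mu_m(\zeta)=\sum_{|r|\le l}(-1)^r\binom{2l}{l+r}(\Phi-q)(rx)\lesssim|x|^\alpha .
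$$
For $|\zeta|\ge R$, the mean of $2-2\cos(x\cdot\zeta)$ over $|x|\le1/R$ is at least a positive constant depending on $m$.
Averaging and Jensen's inequality give~\eqref{eq:tail} for large $R$, and so for all $R$, as $\mu_m$ is finite.
If $\Omega$ has positive measure, then $\Omega-\Omega$ contains a neighbourhood of the origin, and H\"older continuity allows us to take $q=\Phi(0)$.

(b) We have $\phi(r)=\int\Lambda(Rr)\,d\nu(R)$, where $\Lambda(t)=c_mt^{1-m/2}J_{m/2-1}(t)$.
Here $|\Lambda|\le1$ and $|\Lambda'(t)|\lesssim\min\{t,t^{-1/2}\}$, by the usual bounds for Bessel functions.
For $\alpha<1$, the claim follows from~\eqref{eq:moment} with $\kappa=1$.
For $\alpha=1$, it follows from
$$
  \int R\,|\Lambda'(Rr)|\,d\nu(R)\lesssim\sum_{j\in\Z}\min\{2^jr,(2^jr)^{-1/2}\}\lesssim1\qquad\mbox{ for all } r>0. \qedhere
$$
\end{proof}

\subsection{Assumptions on the Targets, the Points and the Domain}
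Every $f\in\cH_{K,\Omega}$ is allowed as a target.
The sampling points need not be separated, random or adapted to $K$ or $f$.
The only geometric assumption in our upper bounds occurs in Section~\ref{sub:Lp}.
There, $\Omega$ satisfies an {\em interior cone condition}, i.e., each of its points is the vertex of a cone in $\Omega$ of fixed radius and opening angle.

%------------------------------------------------------------
\section{Convergence Rates of Kernel Regression}
\label{sec:convergence}
%------------------------------------------------------------
\subsection{Uniform Convergence}
We first pass from worst case errors to individual targets.
The upper bound is a discrete Hardy inequality, as used for approximation spaces~\cite{DL}.
The lower bound applies Bang's lemma~\cite{Bang} in the manner of Nazarov~\cite{Nazarov}.
Bang's lemma states that for a real symmetric $N\times N$ matrix $(G_{il})$ with unit diagonal and $a_1,\ldots,a_N\ge0$, there are signs $\varepsilon_l=\pm1$ with
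\begin{equation}
\label{eq:bang}
  \Big|\sum_{l=1}^NG_{il}\,\varepsilon_la_l\Big|\ge a_i\qquad\mbox{ for } 1\le i\le N .
\end{equation}
(Take signs maximising $\sum_{i,l}G_{il}\varepsilon_i\varepsilon_la_ia_l$ and compare with one sign flipped.)

\begin{lemma}
\label{lem:sum}
Let $\|\cdot\|$ be a continuous seminorm on $\cH_{K,\Omega}$, and let $(x_n)$ be admissible.
Suppose that $\rho_n:=\sup_{\|f\|_K\le1}\|E_nf\|\le Ah_n^\beta$ for all $n$, where $\beta>0$.
\begin{itemize}
\item[(a)] For all $f\in\cH_{K,\Omega}$, the normalised errors~\eqref{eq:ej} satisfy
$$
  \Big(\sum_je_j(f)^2\Big)^{1/2}\le\frac{2^\beta A}{1-2^{-\beta}}\,\|f\|_K .
$$
\item[(b)] Let $J\subset\Z$ and $c>0$. Suppose that for each $j\in J$ there is $l_j\in I_j$ with $\rho_{l_j}\ge ch_{l_j}^\beta$.
Then, for every non-negative $(a_j)\in\ell_2(J)$, there is $f\in\cH_{K,\Omega}$ with $e_j(f)\ge a_j$ for all $j\in J$.
\end{itemize}
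\end{lemma}

\begin{proof}
(a) The terms in~\eqref{eq:tele} satisfy $\|E_nf_i\|\le\rho_{n_i}\|f_i\|_K\le A2^{-i\beta}\|f_i\|_K$. Hence
$$
  e_j(f)\le2^\beta A\sum_{i\ge j}2^{-(i-j)\beta}\|f_i\|_K ,
$$
and Young's convolution inequality gives the claim.

(b) By the theorems of Hahn--Banach and Riesz, there are $z_j\in\cH_{K,\Omega}$ with $|(v,z_j)_K|\le\|v\|$ for all $v$ and $\|E_{l_j}z_j\|_K\ge\rho_{l_j}/2$.
The first property implies $\|E_nz_j\|_K\le\rho_n$ for all $n$.
Let $r_j:=E_{l_j}z_j/\|E_{l_j}z_j\|_K$. For $i>j$ in $J$,
$$
  |(r_j,r_i)_K|=\frac{|(E_{l_i}z_j,r_i)_K|}{\|E_{l_j}z_j\|_K}\le\frac{2\rho_{l_i}}{\rho_{l_j}}\le\frac{2^{1+\beta}A}c\,2^{-(i-j)\beta}.
$$
Thus the Gram matrix of $(r_j)$ is bounded on $\ell_2(J)$, and all finite sums $\sum\pm a_jr_j$ lie in one ball of $\cH_{K,\Omega}$.
By~\eqref{eq:bang}, for every finite $J'\subset J$ one such sum $v$ satisfies $|(v,r_j)_K|\ge a_j$ for all $j\in J'$.
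Exhausting $J$ and passing to a weakly convergent subsequence, we obtain $v$ with this property for all $j\in J$. Then
$$
  \|E_{l_j}v\|\ge|(E_{l_j}v,z_j)_K|=|(v,E_{l_j}z_j)_K|\ge\tfrac c2\,a_jh_{l_j}^\beta ,
$$
and we take $f=2v/c$.
\end{proof}

Our first theorem sharpens~\cite[Corollary~8]{Iske} under the assumptions made there.

\begin{theorem}
\label{thm:uni}
Let $\alpha\in(0,1]$, and let $(x_n)$ be admissible in $\Omega$.
If $K\in\pd(\Omega)$ is $\alpha$-H\"older continuous with constant $L$, then
$$
  \sum_{j:\,I_j\ne\emptyset}\ \max_{n\in I_j}\frac{\|f-s_n\|_\infty^2}{h_n^\alpha}\le\frac{2^{1+\alpha}L}{(1-2^{-\alpha/2})^2}\,\|f\|_K^2
  \qquad\mbox{ for all } f\in\cH_{K,\Omega}.
$$
Conversely, let $K$ be the $\alpha$-H\"older continuous kernel with spectral density $(1+|\xi|)^{-d-\alpha}$.
Then, for every non-negative $(a_j)\in\ell_2(\Z)$, there is $f\in\cH_{K,\Omega}$ such that the $j$-th term of this sum is at least $a_j^2$ whenever $I_j\ne\emptyset$.
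\end{theorem}

\begin{proof}
Applying~\eqref{eq:incr} to $E_nf$ and a nearest sampling point gives $\rho_n\le\sqrt{2L}\,h_n^{\alpha/2}$ for the maximum norm, which is~\cite[Proposition~7]{Iske}.
Now use Lemma~\ref{lem:sum}(a).

The kernel in the converse is $\alpha$-H\"older continuous by Lemma~\ref{lem:holder}(b).
Choose $y\in\Omega$ with ${\rm dist}(y,X_n)=h_n$, and fix a smooth real $\chi$ with support in the open unit ball and $\chi(0)=1$.
Then $b=\chi((\cdot-y)/h_n)$ vanishes on $X_n$, $b(y)=1$, and by~\eqref{eq:norm},
$$
  \|b\|_K^2\lesssim h_n^d\int|\hat\chi(\xi)|^2(1+|\xi|/h_n)^{d+\alpha}\,d\xi\lesssim h_n^{-\alpha}.
$$
Hence $\rho_n\gtrsim h_n^{\alpha/2}$ for all $n$, and Lemma~\ref{lem:sum}(b) applies.
\end{proof}

\subsection{Convergence in $L_p$}
\label{sub:Lp}
By Theorem~\ref{thm:uni}, the exponent $\alpha/2$ cannot be raised in the maximum norm.
We now show that, for radial kernels, errors of this size are confined to a very small part of $\Omega$.
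For $g\in L_2(\sigma)$ and $R\ge0$, let
$$
  U_Rg(x):=\int e^{iRx\cdot\theta}g(\theta)\,d\sigma(\theta)\quad\mbox{ for } x\in\R^d,
  \qquad\mbox{ and let }\ p_*:=\frac{2(d+1)}{m-1}.
$$
The minimum in~\eqref{eq:gamma} is attained by the first term for $p\ge p_*$, by the second for $2\le p\le p_*$, and by the third for $p\le2$.
We begin with a known estimate.

\begin{lemma}
\label{lem:ST}
We have $\|U_1g\|_{L_{p_*}(\R^d)}\lesssim\|g\|_{L_2(\sigma)}$.
\end{lemma}

\begin{proof}
For $m=d$, where $p_*$ equals $p_0:=2(d+1)/(d-1)$, this is the Stein--Tomas theorem~\cite[Chapter~IX, \S2]{Stein}.
For $m=d+2$, it is Plancherel's theorem.

Let $m=d+1$. For $l\ge0$, let $g_l$ be the restriction of $g$ to the shell $4^{-l-1}<1-|\theta|\le4^{-l}$, and let $v_l=U_1g_l$.
On this shell, $\sigma$ has density comparable to $2^l$ and mass comparable to $2^{-l}$. Therefore,
$$
  \|v_l\|_{L_2}\lesssim2^{l/2}\|g_l\|_{L_2(\sigma)}\quad\mbox{ and }\quad\|v_l\|_{L_{p_0}}\lesssim2^{-l/2}\|g_l\|_{L_2(\sigma)} .
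$$
The first bound is Plancherel's theorem.
For $l\ge1$, the second follows by applying the Stein--Tomas theorem on each sphere in the shell, and then the inequalities of Minkowski and Cauchy--Schwarz in the radius.
For $l=0$, it follows from the first bound and $\|v_0\|_\infty\le\|g_0\|_{L_2(\sigma)}$.
Since $1/p_*$ is the mean of $1/2$ and $1/p_0$, we have $(L_2,L_{p_0})_{1/2,p_*}=L_{p_*}$.
The discrete $J$-method of real interpolation~\cite[Sections~3.2, 3.3, 5.2]{BL} now yields
$$
  \Big\|\sum_lv_l\Big\|_{L_{p_*}}\lesssim\Big(\sum_l\max\big\{2^{-l/2}\|v_l\|_{L_2},\,2^{l/2}\|v_l\|_{L_{p_0}}\big\}^{p_*}\Big)^{1/p_*}\lesssim\|g\|_{L_2(\sigma)},
$$
where we used $p_*\ge2$.
\end{proof}

Let $\cQ_h$ be the family of cubes $h(z+[0,1)^d)$, $z\in\Z^d$, that meet $\Omega$, so that $h^d\,\#\cQ_h\lesssim1$ for $h\le1$.
For fixed $M\ge1$, let $Q^*:=\{x:{\rm dist}(x,Q)\le Mh\}$ and
$$
  [u]_{p,h}:=\Big(h^d\sum_{Q\in\cQ_h}\sup_{Q^*}|u|^p\Big)^{1/p}.
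$$
The suprema are needed because the sampling points may lie anywhere in the cubes.
The key point of the next lemma is that they cause no loss, even if the wavelength $1/R$ is much smaller than $h$.

\begin{lemma}
\label{lem:cell}
For $R\ge0$, $0<h\le1$ and $1\le p\le\infty$, we have
$$
  [U_Rg]_{p,h}\lesssim\Big(h+\frac1{1+R}\Big)^{\gamma(p)}\|g\|_{L_2(\sigma)} .
$$
\end{lemma}

\begin{proof}
Let $u=U_Rg$ and $\|g\|_{L_2(\sigma)}=1$.
The bound $|u|\le1$ settles the cases $R\le1$ and $p=\infty$. So let $R>1$.
As a function of $1/p$, the exponent $\gamma$ is affine on $[0,1/p_*]$ and on $[1/p_*,1/2]$, and constant on $[1/2,1]$.
By H\"older's inequality, it suffices to treat $p=p_*$ and $p=2$.

\medskip
We use an inequality of Plancherel--P\'olya type.
Let $0<t\le h$, and let $v$ be the Fourier transform of a finite complex measure supported in some ball of radius $d/t$. Then
\begin{equation}
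\label{eq:PP}
  [v]_{p,h}\lesssim(h/t)^{d/p}\,\|v\|_{L_p(\R^d)} .
\end{equation}
To see this, fix a Schwartz function $\chi$ with $\hat\chi=1$ on $B(0,d)$, and let $\chi_t=t^{-d}\chi(\cdot/t)$.
After a modulation of $v$ we have $v=v*\chi_t$, whence $|v|^p\lesssim|v|^p*|\chi_t|$.
Since $t\le h$, we have for all $y\in\R^d$
$$
  \sum_Q\sup_{x\in Q^*}|\chi_t(x-y)|\lesssim t^{-d}\sum_Q\big(1+{\rm dist}(y,Q^*)/h\big)^{-d-1}\lesssim t^{-d},
$$
which proves~\eqref{eq:PP}.

\medskip
{\em The case $p=p_*$.}
Lemma~\ref{lem:ST} and scaling give $\|u\|_{L_p}\lesssim R^{-d/p}$.
With $t=\min\{h,1/R\}$ in~\eqref{eq:PP}, we get $[u]_{p,h}\lesssim\max\{1/R,h\}^{d/p}$, as claimed.

\medskip
{\em The case $p=2$.}
Fix a real Schwartz function $\psi$ with ${\rm supp}\,\hat\psi\subset B(0,1)$ and $\psi\ge1$ on a ball containing all $Q^*$ for all $h\le1$.
Tile $\R^d$ by half-open cubes $T$ of side $\delta=1/(Rh)$. Let $g_T$ be the restriction of $g$ to $T$, and let
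$$
  c_T:=\sup_{z\in\R^d}\sigma(T\cap B(z,1/R)).
$$
The Fourier transform of $\psi\,U_Rg_T$ is $\int_T\hat\psi(\xi-R\theta)g(\theta)\,d\sigma(\theta)$.
It is supported in a ball of radius $\sqrt d/(2h)+1\le d/h$.
By the Cauchy--Schwarz inequality, its squared modulus is at most
$c_T\int_T|\hat\psi(\xi-R\theta)|^2|g(\theta)|^2d\sigma(\theta)$.
Integration in $\xi$ gives $\|\psi\,U_Rg_T\|_{L_2}^2\lesssim c_T\|g_T\|_{L_2(\sigma)}^2$.
So~\eqref{eq:PP} with $t=h$ implies
$$
  [u]_{2,h}\le\sum_T[\psi\,U_Rg_T]_{2,h}\lesssim\sum_Tc_T^{1/2}\|g_T\|_{L_2(\sigma)}\le\Big(\sum_Tc_T\Big)^{1/2}.
$$
It remains to show $\sum_Tc_T\lesssim\max\{1/R,h\}^\lambda$. By~\eqref{eq:frost}, $c_T\lesssim R^{-\lambda}$ for all $T$.
If $Rh\le1$, only boundedly many $T$ meet the unit ball, and we are done.

Let $Rh>1$. There are $\cO((Rh)^{d-1})$ cubes $T$ within distance $\delta$ of the unit sphere.
Since $\lambda\ge d-1$, their contribution is $\lesssim(Rh)^{d-1}R^{-\lambda}\le h^\lambda$.
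On any other cube, $\sigma$ either vanishes or has a density which varies by a bounded factor.
There we have $c_T\lesssim(R\delta)^{-d}\sigma(T)=h^d\sigma(T)$, and so these cubes contribute $\lesssim h^d\le h^\lambda$.
\end{proof}

For fixed $k\in\N$ and $Q\in\cQ_h$, we define a seminorm on $\cH_{K,\Omega}$ by
$$
  \omega_Q(f):=\inf_{\deg q<k}\ \sup_{Q^*}|\tilde f-q| ,
$$
where $\tilde f$ is the extension~\eqref{eq:ext} and $q$ runs over real polynomials.

\begin{proposition}
\label{pro:osc}
Let $K\in\cR(m,\alpha)$, $1\le p\le\infty$ and $k>\alpha/2+\gamma(p)$. Then
$$
  \Big(h^d\sum_{Q\in\cQ_h}\omega_Q(f)^p\Big)^{1/p}\lesssim h^{\alpha/2+\gamma(p)}\|f\|_K
  \qquad\mbox{ for all } f\in\cH_{K,\Omega},\ 0<h\le1 .
$$
\end{proposition}

\begin{proof}
Let $\gamma=\gamma(p)$ and $g_R(\theta):=g_f(R\theta)$. Then
$$
  \tilde f=\int U_Rg_R\,d\nu(R)\quad\mbox{ and }\quad\int\|g_R\|_{L_2(\sigma)}^2\,d\nu(R)=\|f\|_K^2 .
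$$
For $q$ we take the real part of the Taylor polynomial of degree $k-1$ of $\int_{R<1/h}U_Rg_R\,d\nu$ at the centre of $Q$.
For multi-indices $\iota$ of order $k$ we have $\partial^\iota U_Rg_R=(iR)^kU_R(\theta^\iota g_R)$. As $Q^*$ is convex, it follows that
$$
  \omega_Q(f)\lesssim\sum_{|\iota|=k}\int_{R<1/h}(Rh)^k\sup_{Q^*}|U_R(\theta^\iota g_R)|\,d\nu+\int_{R\ge1/h}\sup_{Q^*}|U_Rg_R|\,d\nu .
$$
Now we apply Minkowski's inequality and Lemma~\ref{lem:cell}.
We use that $|\theta^\iota|\le1$ on the support of $\sigma$, and that $h+1/(1+R)$ is at most $2/R$ for $0<R<1/h$ and at most $2h$ for $R\ge1/h$. This gives
\begin{align*}
  \Big(h^d\sum_Q\omega_Q(f)^p\Big)^{1/p}
  &\lesssim h^\gamma\int\min\{1,Rh\}^{k-\gamma}\|g_R\|_{L_2(\sigma)}\,d\nu\\
  &\le h^\gamma\Big(\int\min\{1,Rh\}^{2k-2\gamma}\,d\nu\Big)^{1/2}\|f\|_K .
\end{align*}
Since $2k-2\gamma>\alpha$, the claim follows from~\eqref{eq:moment}.
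\end{proof}

We can now prove our main result.

\begin{theorem}
\label{thm:Lp}
Let $\Omega$ satisfy an interior cone condition, let $K\in\cR(m,\alpha)$ with $\alpha\ge0$, and let $1\le p\le\infty$.
Then there is $C>0$ such that for all $f\in\cH_{K,\Omega}$ and all non-empty finite $X\subset\Omega$, with $h=h_X$,
\begin{align*}
  \|f-s_{f,X}\|_{L_p(\Omega)}
  &\le\Big(h^d\sum_{Q\in\cQ_h}\sup_{Q\cap\Omega}|f-s_{f,X}|^p\Big)^{1/p}\\
  &\le C\,h^{\alpha/2+\gamma(p)}\,\|f-s_{f,X}\|_K .
\end{align*}
\end{theorem}

\begin{proof}
The first inequality is clear. Fix $k>\alpha/2+\gamma(p)$.
We use local polynomial reproduction~\cite[Theorem~3.14]{Wendland}: there are $h_*\in(0,1]$ and $C_1,M\ge1$, depending only on $k$ and the cone, with the following property.
If $h\le h_*$ and $x\in\Omega$, then there are real weights $a_y$, $y\in X\cap B(x,Mh)$, with $\sum_y|a_y|\le C_1$ and $\sum_ya_yq(y)=q(x)$ for all polynomials $q$ of degree less than $k$.

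The function $v=f-s_{f,X}$ vanishes on $X$, and so
$$
  v(x)=(v-q)(x)-\sum_ya_y\,(v-q)(y)\qquad\mbox{ for all such } q .
$$
Hence $\sup_{Q\cap\Omega}|v|\le(1+C_1)\,\omega_Q(v)$, and we apply Proposition~\ref{pro:osc} to $v$.
For $h_*<h\le{\rm diam}\,\Omega$, the claim follows from $\|v\|_\infty\lesssim\|v\|_K$.
\end{proof}

\begin{remark}
For $p=p_*$, Theorem~\ref{thm:Lp} gives
$$
  \Big(\sum_{Q\in\cQ_h}\sup_{Q\cap\Omega}|f-s_{f,X}|^{p_*}\Big)^{1/p_*}\lesssim h^{\alpha/2}\|f\|_K ,
$$
whereas~\cite[Proposition~7]{Iske} gives this bound for the largest term only.
Thus the error exceeds $t\,h^{\alpha/2}\|f\|_K$ on at most $\cO(t^{-p_*})$ cubes, however small $h$ is.
\end{remark}

Together with $\|E_nf\|_K\to0$ and Lemma~\ref{lem:sum}(a), the theorem yields the following rates.

\begin{corollary}
\label{cor:Lp}
Under the assumptions of Theorem~\ref{thm:Lp}, let $(x_n)$ be admissible and $\beta=\alpha/2+\gamma(p)$.
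Then $\|f-s_n\|_{L_p(\Omega)}=o(h_n^\beta)$ for all $f\in\cH_{K,\Omega}$.
If $\beta>0$, the normalised $L_p$ errors satisfy $\sum_je_j(f)^2\lesssim\|f\|_K^2$.
In particular,
$$
  \|f-s_n\|_{L_2(\Omega)}=o\big(h_n^{(d-1)/2}\big)
$$
for every continuous radial positive definite kernel on $\R^d$.
The exponent increases to $(\alpha+d-1)/2$ if the kernel is $\alpha$-H\"older continuous.
\end{corollary}

\subsection{Convergence Almost Everywhere}
A block $I_j$ may contain arbitrarily many indices.
For pointwise rates along the whole sequence we therefore need a maximal inequality.
We obtain it by the dyadic method of Rademacher and Menshov~\cite{KaSa}, after reducing the number of indices.
In this subsection, $\beta:=\alpha/2+\gamma(2)$ and $k>\beta$.

\begin{lemma}
\label{lem:max}
Let $K\in\cR(m,\alpha)$, let $(x_n)$ be admissible, and let $h=2^{-j}$, $j\ge1$. Then
$$
  h^d\sum_{Q\in\cQ_h}\sup_{n\in\N}\omega_Q(E_nf)^2\lesssim j^2h^{2\beta}\|f\|_K^2\qquad\mbox{ for all } f\in\cH_{K,\Omega}.
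$$
\end{lemma}

\begin{proof}
Let $\|f\|_K=1$, and split $[0,1]$ into $N=2^{jd}$ intervals of length $h^d$.
For each interval containing one of the numbers $\|E_nf\|_K^2$, select one such $n$.
This gives indices $l_1<\dots<l_{N'}$ with $N'\le N$. Since
$$
  \|E_nf-E_lf\|_K^2=\big|\,\|E_nf\|_K^2-\|E_lf\|_K^2\big| ,
$$
every $E_nf$ is within distance $h^{d/2}$ of some $E_{l_i}f$.
By Proposition~\ref{pro:osc} with $p=\infty$,
$$
  \sup_n\omega_Q(E_nf)\le\max_i\omega_Q(E_{l_i}f)+Ch^{(\alpha+d)/2},
$$
and the last term is at most $Ch^\beta$.

Write $E_{l_i}f=v_i+\dots+v_N$, where $v_r=E_{l_r}f-E_{l_{r+1}}f$ for $r<N'$, $v_{N'}=E_{l_{N'}}f$, and $v_r=0$ for $r>N'$.
The $v_r$ are pairwise orthogonal, with $\sum_r\|v_r\|_K^2\le1$.
For a dyadic interval $I\subset\{1,\ldots,N\}$, let $v_I=\sum_{r\in I}v_r$.
Each set $\{i,\ldots,N\}$ is a disjoint union of at most $jd+1$ dyadic intervals, so that
$$
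  \max_i\omega_Q(E_{l_i}f)^2\le(jd+1)\sum_I\omega_Q(v_I)^2 .
$$
Now we sum over $Q$, apply Proposition~\ref{pro:osc} with $p=2$ to each $v_I$, and use $\sum_I\|v_I\|_K^2\le jd+1$.
\end{proof}

\begin{theorem}
\label{thm:ae}
Let $\Omega$ be compact, $K\in\cR(m,\alpha)$ with $\alpha\ge0$, and let $(x_n)$ be admissible.
Then, for every $f\in\cH_{K,\Omega}$ and Lebesgue almost every $x\in\Omega$,
$$
  |f(x)-s_n(x)|=o\Big(h_n^{\frac\alpha2+\frac{m+d-2}4}\log\frac1{h_n}\Big)\qquad\mbox{ for } n\to\infty .
$$
\end{theorem}

\begin{proof}
By equivalence of norms on the polynomials $q$ of degree less than $k$, we can fix $M\ge4$ such that $|\nabla q|\le(M/8)\max_{B(0,1)}|q|$ on $B(0,1)$.
By scaling, if $B$ is a ball of radius $Mh$ and each of its points is within distance $4h$ of a set $Y\subset B$, then $\max_B|q|\le2\sup_Y|q|$.

Let $x\in\Omega$ be a Lebesgue density point of $\Omega$, and let $B=B(x,Mh)$.
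For all small $h$, every ball of radius $h$ inside $B$ meets $\Omega$.
If $h_X\le h$, then every ball of radius $2h$ inside $B$ meets $X$, and so we may take $Y=X\cap B$.
For $v\in\cH_{K,\Omega}$ vanishing on $X$, we get $|v(x)|\le|(v-q)(x)|+2\max_Y|v-q|$ for all $q$. Therefore,
\begin{equation}
\label{eq:dens}
  |v(x)|\le3\,\omega_Q(v),\qquad\mbox{ where } x\in Q\in\cQ_h .
\end{equation}

For $i\ge1$, let $V_i(x):=\sup_n\omega_Q(E_nf_i)$, where $x\in Q\in\cQ_{2^{-i}}$. By Lemma~\ref{lem:max},
$$
  \int_\Omega\ \sum_{i\ge1}i^{-2}2^{2i\beta}V_i(x)^2\,dx\lesssim\sum_i\|f_i\|_K^2<\infty .
$$
So almost every $x\in\Omega$ is a density point with $V_i(x)=o(i2^{-i\beta})$.
For such $x$, large $j$ and all $n\in I_j$, we conclude from~\eqref{eq:tele} and~\eqref{eq:dens} that
$$
  |E_nf(x)|\le3\sum_{i\ge j}V_i(x)=o(j2^{-j\beta}). \qedhere
$$
\end{proof}

\subsection{Sharpness of the Rates and of the Assumptions}
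In this subsection, $\Omega=[0,1]^d$.
For $j\ge1$, let $R_j:=2^j\pi$ and $Y_j:=2^{-j}\Z^d\cap\Omega$, so that $h_{Y_j}=\sqrt d\,2^{-j-1}$.
We denote the first coordinate of $x$ by $x^{(1)}$. The function $\sin(R_jx^{(1)})$ vanishes on $Y_j$.

\begin{theorem}
\label{thm:sharp}
Let $\alpha>0$ and $m\in\{d,d+1,d+2\}$. Let $(x_n)$ list the points of $Y_1$, $Y_2\setminus Y_1$, $Y_3\setminus Y_2,\ldots$ in this order.
Then there is a kernel $K\in\cR(m,\alpha)$, which is $\alpha$-H\"older continuous if $\alpha\le1$, with the following properties.
\begin{itemize}
\item[(a)] For every $1\le p\le\infty$, with $\beta=\alpha/2+\gamma(p)$,
$$
  \sup_{\|f\|_K\le1}\|f-s_{f,Y_j}\|_{L_p(\Omega)}\gtrsim h_{Y_j}^\beta\qquad\mbox{ for all } j\ge1 .
$$
Moreover, for every non-negative $(a_j)\in\ell_2$ there is $f\in\cH_{K,\Omega}$ whose normalised $L_p$ errors satisfy $e_j(f)\ge a_j$ for all large $j$.
\item[(b)] There is $f\in\cH_{K,\Omega}$ such that, for almost every $x\in\Omega$ and all $j\ge j(x)$,
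$$
  |f(x)-s_{f,Y_j}(x)|\ge j^{-6}R_j^{-\alpha/2-\gamma(2)} .
$$
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mu_m$ have the radial density
$$
  W(\zeta)=(1+|\zeta|)^{-m-\alpha}+\sum_{j\ge1}R_j^{1-m-\alpha}\,{\bf 1}_{[R_j-3,R_j+3]}(|\zeta|)\qquad\mbox{ for }\zeta\in\R^m .
$$
The $j$-th term has mass $\cO(R_j^{-\alpha})$, so~\eqref{eq:tail} holds.
Since $W>0$, the resulting kernel $K$ is positive definite.
H\"older continuity follows from Lemma~\ref{lem:holder}(b).

The spectral density of $K$ on $\R^d$ is $w(\xi)=\int_{\R^{m-d}}W(\xi,\eta)\,d\eta$, where $w=W$ if $m=d$.
If $\big||\xi|-R_j\big|\le2$ and $|\eta|^2\le R_j$, then $\big||(\xi,\eta)|-R_j\big|\le3$. Hence
\begin{equation}
\label{eq:w}
  w(\xi)\gtrsim R_j^{-\alpha-\lambda}\ \mbox{ if }\big||\xi|-R_j\big|\le2,
  \qquad w(\xi)\gtrsim(1+|\xi|)^{-d-\alpha}\ \mbox{ for all }\xi .
\end{equation}

(a) Fix a real Schwartz function $\psi$ with ${\rm supp}\,\hat\psi\subset B(0,1)$ and $\psi\ge1$ on $\Omega$.
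For $R=R_j$, let $b(x)=\sin(Rx^{(1)})\,\psi(Dx)$, where $D$ is one of the matrices
$$
  D_1=R\cdot{\rm Id},\qquad D_2={\rm diag}(1,\sqrt R,\ldots,\sqrt R),\qquad D_3={\rm Id}.
$$
Then $s_{b,Y_j}=0$ and $\|b\|_{L_2(\R^d)}\lesssim(\det D)^{-1/2}$.
Integration over $D^{-1}\Omega\subset\Omega$ shows $\|b\|_{L_p(\Omega)}\gtrsim(\det D)^{-1/p}$.
The support of $\hat b$ lies in $S=(\pm R,0,\ldots,0)+D\,B(0,1)$. So~\eqref{eq:norm} gives
$$
  \|b\|_{L_p(\Omega)}/\|b\|_K\gtrsim(\det D)^{1/2-1/p}\,\big(\inf\nolimits_Sw\big)^{1/2}.
$$
On $S$ we have $|\xi|\le2R$ for $D_1$, and $\big||\xi|-R\big|\le2$ for $D_2$ and $D_3$.
By~\eqref{eq:w}, the three quotients are bounded below by constant multiples of
$$
  R^{-\frac\alpha2-\frac dp},\qquad R^{-\frac\alpha2-\frac{m-1}4-\frac{d-1}{2p}},\qquad R^{-\frac\alpha2-\frac{m+d-2}4}.
$$
The largest of these is $R^{-\beta}$, which proves the first claim.
For all large $i$, the block $I_i$ contains an index $n$ for which $X_n$ is one of the grids $Y_j$.
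So the second claim follows from Theorem~\ref{thm:Lp} and Lemma~\ref{lem:sum}(b).

\medskip
(b) Let $b_j(x)=R_j^{-(\alpha+\lambda)/2}\sin(R_jx^{(1)})\psi(x)$. Then $\|b_j\|_K\lesssim1$ by~\eqref{eq:norm} and~\eqref{eq:w}.
Let $f=\sum_jj^{-2}t_jb_j$, where the $t_j$ are independent and uniformly distributed on $[-1,1]$.
Since $s_{b_j,Y_j}=0$, the value $(f-s_{f,Y_j})(x)$ is the sum of $j^{-2}t_jb_j(x)$ and a term independent of $t_j$.
So its modulus is less than $j^{-4}|b_j(x)|$ with probability at most $j^{-2}$.
Moreover, the set of $x\in\Omega$ with $|\sin(R_jx^{(1)})|<j^{-2}$ has measure at most $j^{-2}$.
By the Borel--Cantelli lemma and Fubini's theorem, almost every choice of $(t_j)$ has the stated property.
\end{proof}

\begin{remark}
\label{rem:sob}
For $m=d$ and $\alpha\le1$, the kernel of Theorem~\ref{thm:sharp} has the exact $L_2$ rate $(\alpha+d-1)/2\le d/2$.
An embedding of its RKHS into $H^\tau$ with $\tau>d/2$ would give the rate $\tau$ by~\cite{ALT}.
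Hence there is no such embedding, and the Sobolev theory does not apply to this kernel.
\end{remark}

\begin{remark}
\label{rem:nonradial}
Radial symmetry cannot be weakened to translation invariance.
For $\alpha\in(0,1]$, let $\mu$ be the sum of $(1+|\xi|)^{-d-2}d\xi$ and of point masses $j^{-2}R_j^{-\alpha}$ at $(\pm R_j,0,\ldots,0)$, $j\ge1$.
The kernel is positive definite, and it is $\alpha$-H\"older continuous since $\int|\xi|^\alpha d\mu<\infty$.
By Feature~3, $\|\sin(R_jx^{(1)})\|_K\le jR_j^{\alpha/2}$.
So even in $L_1(\Omega)$, the worst case error on $Y_j$ is $\gtrsim j^{-1}h_{Y_j}^{\alpha/2}$.
\end{remark}

At the end of~\cite{Iske}, it is asked whether H\"older continuity of $K$ can be inferred from properties of the targets.
Our last result is a converse in this spirit.
It uses the classical principle that a spectral gap forces sign changes (cf.~\cite{EN}), in a form that we prove directly.

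\begin{proposition}
\label{pro:inverse}
Let $K\in\pd(\Omega)$ be translation invariant and $\alpha\in(0,1]$.
Suppose that $\|f-s_{f,X}\|_\infty\lesssim h_X^{\alpha/2}\|f\|_K$ for all $f\in\cH_{K,\Omega}$ and all non-empty finite $X\subset\Omega$.
Then $K$ is $\alpha'$-H\"older continuous for every $\alpha'\in(0,\alpha)$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$. Let $R$ be large, let $S=\{R\le|\xi|<2R\}$, and suppose $\mu(S)>0$.
The function $G(x)=\mu(S)^{-1}\int_Se^{ix\cdot\xi}d\mu$ is real and even, with $G(0)=1$.
Split $\Omega$ into $N\le R^d$ cubes of side $h=1/\lceil R^{1-\delta}\rceil$, with centres $y_1,\ldots,y_N$.
Let $a_1=1$ and $a_l=R^{-d}$ for $l>1$.
By~\eqref{eq:bang}, there are signs such that $F=\sum_l\varepsilon_la_lG(\cdot-y_l)$ satisfies $|F(y_l)|\ge a_l$ for all $l$.
We have $F(x)=\int_Se^{ix\cdot\xi}g\,d\mu$ with $|g|\le2/\mu(S)$. Hence $\|F\|_K\le2\mu(S)^{-1/2}$ and $|\nabla F|\le4R$.

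Fix a smooth $\chi\ge0$ with support in $(-1/2,1/2)^d$ and $\chi=1$ near the origin. Then
$$
  \Big|\int F(y_l+hz)\chi(z)\,dz\Big|\le2\sup_{|\xi|\ge Rh}|\hat\chi(\xi)| .
$$
Since $Rh\ge R^\delta/2$, the right-hand side decays faster than any power of $R$.
On the other hand, $|F(y_l+hz)|\ge R^{-d}/2$ for $|z|\le R^{-d-1}/8$.
If $F$ had no zero in the $l$-th cube, the left-hand side would thus be $\gtrsim R^{-d-d(d+1)}$.

So, for large $R$, we can choose a zero of $F$ in every cube.
These zeros form a set $X$ with $h_X\le\sqrt d\,h$ and $s_{F,X}=0$. Therefore,
$$
  1\le|F(y_1)|\lesssim h^{\alpha/2}\mu(S)^{-1/2},\qquad\mbox{ i.e., }\quad\mu(S)\lesssim R^{-(1-\delta)\alpha}.
$$
Summation over dyadic $R$ gives $\int|\xi|^{\alpha'}d\mu<\infty$ for $0<\alpha'<(1-\delta)\alpha$, and this implies $\alpha'$-H\"older continuity.
\end{proof}

%------------------------------------------------------------
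\section{Conclusion and Future Work}
%------------------------------------------------------------
For general $\alpha$-H\"older continuous kernels, the exponent $\alpha/2$ cannot be raised, and square summability is the exact refinement of~\eqref{eq:old}.
For radial kernels, the same smoothness gives the larger exponents $\alpha/2+\gamma(p)$, $p<\infty$, for all sampling points and all targets, and these exponents are sharp.

\medskip
Two questions remain open.
We do not know whether the logarithm in Theorem~\ref{thm:ae} is needed, since Theorem~\ref{thm:sharp}(b) only determines the power of $h_n$.
Nor do we know whether Proposition~\ref{pro:inverse} holds with $\alpha'=\alpha$ for radial kernels.

\end{document}
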